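\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Published Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Analysis of AMAGOLD, with a Corrected Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AMAGOLD is a stochastic gradient sampler that runs one Metropolis--Hastings test per trajectory. Zhang, Cooper and De Sa stated two theorems about it: the sampler is exact, and its spectral gap is within an explicit factor of the full-batch gap. We prove the first, in full, from one polarization identity. The second is false as printed. On a one-dimensional Gaussian that meets all of its hypotheses, the full-batch gap is at least $1/\sqrt2$ and AMAGOLD's gap is zero. Retuning the step size, mass and friction cannot repair it, but a small rescaling of the stochastic gradient does. For the repaired statement we give a half-page proof, which keeps the original baseline, improves the original constant, and drops the restriction on the step size.
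\end{abstract}

\section{Introduction}

Gradient-based Markov chain Monte Carlo (MCMC) is expensive on large datasets, since each gradient is a sum over all the data. Minibatch gradients are cheaper, but they bias the sampler \citep{chen2014}. The AMAGOLD algorithm of \citet{zhang2020} removes this bias with a single Metropolis--Hastings (M-H) test after $T$ minibatch steps.

Two guarantees accompany the algorithm. Theorem~1 of \citet{zhang2020} says that it has the right stationary distribution. Their Theorem~2 says that, after a slight change of parameters, its spectral gap is at least a constant times that of its full-batch version, second-order Langevin Monte Carlo (L2MC). Both proofs rest on a long expansion of the transition density.

In this paper we avoid that expansion. An accepted trajectory has density $\min(p,q)$, where $p$ and $q$ are the densities of running it forward and backward. Exactness follows because the minimum is symmetric. A convergence rate follows because one inequality bounds $p$ and $q$ from below at the same time.

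We do not prove their Theorem~2 as printed, because it is false. Table~\ref{tab} shows what takes its place. Our contributions are the following:
\begin{itemize}
\item We give a short proof of exactness for both the reversible and the non-reversible sampler (Theorem~\ref{thm:exact}).
\item We give a short proof of a corrected spectral gap bound, in which the stochastic gradient is divided by a constant close to $1$ (Theorem~\ref{thm:gap}). The same proof gives two bounds for the unscaled gradient (Corollary~\ref{cor}).
\item We disprove the printed bound, and show that no other setting of the three rescaled parameters makes it true (Theorem~\ref{thm:counter}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{@{}llllc@{}}\toprule
Statement & Parameters & Gradient & Lower bound on $\gamma/\bar\gamma$ & True?\\\midrule
Published & $(\epsilon,\sigma c^{-1/4},\beta c^{-1/2})$ & $\nabla\tilde U$ & $e^{-K/4-\sqrt K}$, if $K\le4Td$ & No\\
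Theorem~\ref{thm:gap} & $(\epsilon,\sigma c^{-1},\beta)$ & $c^{-2}\nabla\tilde U$ & $e^{-K/8-\sqrt K}$, for all $K$ & Yes\\\bottomrule
\end{tabular}
\caption{AMAGOLD's gap $\gamma$ against the gap $\bar\gamma$ of L2MC with parameters $(\epsilon,\sigma,\beta)$. The constants $K$ and $c$ are defined in \eqref{eq:Kc}.}
\label{tab}
\end{table}

\section{Related Work}

The closest work is \citet{zhang2020}. We keep three ideas from their rate analysis: perturb the parameters to leave room for the noise, average the noise with Jensen's inequality, and compare Dirichlet forms. The last of these is a form of Peskun ordering \citep{peskun1973,tierney1998,zanella2020}. We use a different perturbation, and we treat the two directions of time together by a rank-two projection. \citet{yuan2024} shorten the spectral gap proofs of two other minibatch samplers. Their lower bounds account for noise in the acceptance test, whereas the noise here is in the proposal.

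Proving exactness through an involution is standard \citep{tierney1998,andrieu2020}, and we claim no novelty for the principle. \citet{garriga2021} and \citet{riou2022} reverse whole trajectories of a different Langevin integrator. \citet{song2021} derive the one-step acceptance ratio of the ABOBA integrator, which is AMAGOLD's inner step in other parameters. That the proposal may use an incorrect gradient was already noted by \citet{duane1987}.

Our counterexample combines two known facts. Leapfrog integrators have an explicit energy error on Gaussians \citep{bourabee2018}. Also, a chain whose rejection probability tends to one in the tails cannot converge geometrically \citep{roberts1996,livingstone2019}. We know of no earlier counterexample to, or correction of, the AMAGOLD bound. All of these citations are for credit: the proofs below do not depend on them.

\section{Preliminaries}

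The target is $\pi(x)\propto e^{-U(x)}$ on a domain $\Theta\subseteq\R^d$. We set $U=\infty$ outside $\Theta$, so that proposals landing there are rejected. As the algorithm requires, the gradient $\nabla U$ and its minibatch estimate $\nabla\tilde U$ are taken to be defined on all of $\R^d$.

AMAGOLD has a step size $\epsilon>0$, a momentum variance $\sigma^2>0$ and a friction $\beta\ge0$. As in Appendix~F of \citet{zhang2020}, we replace the momentum $r$ by $v=\epsilon\sigma^{-2}r$ and put
\[
h=\epsilon^2\sigma^{-2},\qquad b=\epsilon\beta,\qquad H(x,v)=U(x)+\frac{\norm{v}^2}{2h},\qquad \pi(x,v)\propto e^{-H(x,v)}.
\]
Algorithm~\ref{alg} states the sampler for an arbitrary \emph{force} $F$, meaning a jointly measurable random vector field on $\R^d$. AMAGOLD is the case $F=\nabla\tilde U$, and L2MC is the case $F=\nabla U$.

\begin{algorithm}[t]
\caption{One iteration of AMAGOLD with force $F$}
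\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{given:} state $(x,v_0)$; optionally redraw $v_0\sim\mathcal N(0,hI)$
\STATE draw independent copies $\bF=(F_0,\dots,F_{T-1})$ of $F$ and independent $z_0,\dots,z_{T-1}\sim\mathcal N(0,I)$
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE $\theta_t\leftarrow x+\frac12v_0+v_1+\dots+v_t$
\STATE $v_{t+1}\leftarrow\big((1-b)v_t-hF_t(\theta_t)+2\sqrt{hb}\,z_t\big)/(1+b)$
\ENDFOR
\STATE $y\leftarrow\theta_{T-1}+\frac12v_T$
\STATE $a\leftarrow\exp\big(U(x)-U(y)+\frac12\sum_tF_t(\theta_t)\cdot(v_t+v_{t+1})\big)$
\STATE move to $(y,v_T)$ with probability $\min(1,a)$, and to $(x,-v_0)$ otherwise
\end{algorithmic}
\end{algorithm}

Write $(x,v)^\perp=(x,-v)$. Let $s\sim\pi$ and let $s'$ be the next state. A chain is \emph{reversible} if $(s,s')$ has the same law as $(s',s)$. It is \emph{skew-reversible} if $(s,s')$ has the same law as $(s'^\perp,s^\perp)$. When the momentum is redrawn, the position alone is a Markov chain, and reversibility refers to that chain. If $G$ is its kernel, its spectral gap is
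\begin{equation}\label{eq:gap}
\gamma=\inf_{\mathrm{Var}_\pi f=1}\mathcal E(f),\qquad
\mathcal E(f)=\frac12\iint\big(f(x)-f(y)\big)^2\,\pi(dx)\,G(x,dy).
\end{equation}
This is the formula that \citet{zhang2020} use in their proof.

\section{Trajectory Reversal}\label{sec:rev}

We record a trajectory as $\omega=(x,v_0,\dots,v_T)$. The points $\theta_t$ and $y$ are linear functions of $\omega$ that do not involve $h$, $b$ or $\bF$. Different samplers can therefore be compared at the same $\omega$. Define the reversals
\[
R\omega=(y,-v_T,\dots,-v_0),\qquad R\bF=(F_{T-1},\dots,F_0).
\]
The trajectory $R\omega$ visits $\theta_{T-1},\dots,\theta_0$ and ends at $x$. Thus $R$ is a linear involution, so $|\det R|=1$. Next, put
\[
A_t=v_{t+1}-v_t+hF_t(\theta_t),\qquad B_t=v_t+v_{t+1},\qquad
z_t^\pm=\frac{A_t\pm bB_t}{2\sqrt{hb}}\quad(b>0),
\]
and stack the $z_t^\pm$ into vectors $z^\pm\in\R^{Td}$. These are the Gaussian draws needed to run $\omega$ forward and backward.

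\begin{lemma}\label{lem}
Let $b>0$ and $(x,v_0)\sim\pi$. Let $p_\bF$ be the density of $\omega$ given $\bF$, and write $p=p_\bF(\omega)$ and $q=p_{R\bF}(R\omega)$. There is a constant $C$, independent of $h$ and $\bF$, such that
\begin{equation}\label{eq:pq}
p=Ch^{-(T+1)d/2}\,e^{-H(x,v_0)-\frac12\norm{z^+}^2},\qquad
q=Ch^{-(T+1)d/2}\,e^{-H(y,v_T)-\frac12\norm{z^-}^2}.
\end{equation}
Moreover, $p\min(1,a)=\min(p,q)$.
\end{lemma}

The proof is in Appendix~\ref{app:lem}.

\section{Guarantees for AMAGOLD}

Reversal exchanges $p$ and $q$, so it preserves the measure of accepted trajectories. This gives the exactness theorem of \citet{zhang2020}, for every force (Appendix~\ref{app:exact}).

\begin{theorem}\label{thm:exact}
For all $h>0$, $b\ge0$, $T\ge1$ and every force $F$, Algorithm~\ref{alg} leaves $\pi$ invariant. It is reversible when the momentum is redrawn, and skew-reversible when it is not.
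\end{theorem}

\subsection{Convergence Rate Analysis}

From now on the momentum is redrawn and $b>0$. We use the noise model of \citet{zhang2020}: for some $V>0$ and all $\theta$,
\begin{equation}\label{eq:noise}
\E\,\nabla\tilde U(\theta)=\nabla U(\theta),\qquad
\mathrm{Cov}\big(\nabla\tilde U(\theta)\big)\preceq\frac{V^2}{d}I.
\end{equation}
We also use their constant $c$, which we write in terms of a noise level $K$:
\begin{equation}\label{eq:Kc}
K=\frac{\epsilon TV^2}{\sigma^2\beta}=\frac{hTV^2}{b},\qquad c=1+\frac{\sqrt K}{4Td}.
\end{equation}
With $b$ and $T$ fixed, let $\gamma(h,F)$ be the spectral gap of Algorithm~\ref{alg}. The baseline $\bar\gamma=\gamma(h,\nabla U)$ is the gap of L2MC with parameters $(\epsilon,\sigma,\beta)$.

\begin{theorem}\label{thm:gap}
Assume \eqref{eq:noise} and let $\epsilon,\sigma,\beta>0$ be arbitrary. Then AMAGOLD with parameters $(\epsilon,\sigma/c,\beta)$ and force $c^{-2}\nabla\tilde U$ has spectral gap
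\[
\gamma\big(c^2h,\;c^{-2}\nabla\tilde U\big)\ \ge\ \exp\Big(-\frac K8-\sqrt K\Big)\,\bar\gamma.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gap}. The rescaling leaves both $b$ and the product $hF$ unchanged. The sampler therefore has the same mean drift as L2MC, while its Gaussian draws are wider by the factor $c$. A wider Gaussian density, even when shifted, dominates a multiple of a narrower one. This is how the minibatch noise is absorbed. The rescaled force is also used in computing $a$, so by Theorem~\ref{thm:exact} the target is still $\pi$.

To leave AMAGOLD's gradient unscaled, one can move the factor to the baseline or assume a bounded gradient.

\begin{corollary}\label{cor}
Assume \eqref{eq:noise}.
\begin{enumerate}
\item[(a)] $\gamma(h,\nabla\tilde U)\ge e^{-K/8-\sqrt K}\,\gamma(c^{-2}h,\;c^2\nabla U)$.
\item[(b)] If $\norm{\nabla U}\le L$ on $\R^d$, then
\[
\gamma(c^2h,\nabla\tilde U)\ge\exp\Big(-c^2\Big(\frac K8+\sqrt K\Big)-(c^2-1)\frac{hTL^2}{8b}\Big)\,\bar\gamma.
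\]
\end{enumerate}
\end{corollary}

\subsection{Why the Statement Must Change}

In our notation, Theorem~2 of \citet{zhang2020} reads as follows.

\begin{claim}
Assume \eqref{eq:noise}, that L2MC with parameters $(\epsilon,\sigma,\beta)$ is geometrically ergodic, and that $\epsilon V^2\le4\sigma^2\beta d$. Then AMAGOLD with parameters $(\epsilon,\sigma c^{-1/4},\beta c^{-1/2})$ and force $\nabla\tilde U$ has gap $\gamma\ge e^{-K/4-\sqrt K}\bar\gamma$.
\end{claim}

The argument in their Appendix~E breaks when the rescaled parameters are substituted. The quantity
\[
A_t=\theta_{t+1}-2\theta_t+\theta_{t-1}+\epsilon^2\sigma^{-2}\nabla U(\theta_t)
\]
is held fixed there, although it depends on $\sigma$. The next theorem, proved in Appendix~\ref{app:counter}, shows that the conclusion fails too.

\begin{theorem}\label{thm:counter}
Let $d=1$, $T=2$, $U(\theta)=\theta^2/2$ and $(\epsilon,\sigma^2,\beta)=(1,\frac12,1)$. Fix $0<V^2\le2$ and let $\tilde U(\theta)=U(\theta)+N\theta$, where $N$ is a centered random variable of variance at most $V^2$.
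\begin{enumerate}
\item[(a)] L2MC is uniformly ergodic and $\bar\gamma\ge1/\sqrt2$. In particular, all hypotheses of the Published Claim hold.
\item[(b)] For every such $N$, AMAGOLD with the parameters of the Published Claim has $\gamma=0$.
\item[(c)] For every integer $m\ge2$ there is such an $N$ for which AMAGOLD, with force $\nabla\tilde U$, has $\gamma\le2/m$ at every step size, momentum variance and friction.
\end{enumerate}
\end{theorem}

By part (c), no retuning of these three parameters yields any positive bound on $\gamma/\bar\gamma$ that depends only on $(\epsilon,\sigma,\beta,T,d,V)$. The failure is also not an effect of large steps: Appendix~\ref{app:counter} gives examples with $h$ and $b$ arbitrarily small. It does come from the far tails of the target, so it does not contradict the experiments of \citet{zhang2020}.

\section{Conclusion}

Writing the accepted density as $\min(p,q)$ reduces the analysis of AMAGOLD to one identity and one inequality. The exactness theorem holds as published. The rate theorem does not, but it holds with a better constant and for all step sizes once the rescaling is chosen to preserve the drift. Whether the unscaled sampler obeys a comparable bound in a weaker sense, such as mixing from a warm start, is a question we leave open.

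\appendix

\section{Proof of Lemma~\ref{lem}}\label{app:lem}

\begin{proof}
Given $\bF$ and the past, $v_{t+1}$ is Gaussian with covariance $4hb(1+b)^{-2}I$, and its standardized residual is $z_t^+$. Multiplying these $T$ conditional densities by $\pi(x,v_0)$ gives the formula for $p$.

Reversal replaces the pair $(v_t,v_{t+1})$ by $(-v_{t+1},-v_t)$, at the same point $\theta_t$ and with the same force $F_t$. This preserves $A_t$ and negates $B_t$, which gives the formula for $q$.

If $x\notin\Theta$, then $p=0$ and the last assertion is trivial. Otherwise, since $(v_{t+1}-v_t)\cdot B_t=\norm{v_{t+1}}^2-\norm{v_t}^2$ telescopes,
\begin{equation}\label{eq:a}
\log a=H(x,v_0)-H(y,v_T)+\frac1{2h}\sum_tA_t\cdot B_t.
\end{equation}
By polarization, the last term equals $\frac12\norm{z^+}^2-\frac12\norm{z^-}^2$. Hence $a=q/p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

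\begin{proof}
Let $s=(x,v_0)\sim\pi$ and let $s'$ be the next state. We show that the law of $(s,s')$ is invariant under $J(s,s')=(s'^\perp,s^\perp)$. A rejection produces the pair $(s,s^\perp)$, which $J$ fixes. It remains to treat accepted moves, on whose endpoints the reversal $(\omega,\bF)\mapsto(R\omega,R\bF)$ acts as $J$.

If $b>0$, accepted moves have measure $\min(p,q)\,d\omega\,\mathbf P(d\bF)$ by Lemma~\ref{lem}. Reversal preserves this measure: it exchanges $p$ and $q$, we have $|\det R|=1$, and the $F_t$ are i.i.d.

If $b=0$, the usual argument for Hamiltonian Monte Carlo applies. The update rule is $A_t=0$, a condition that reversal preserves. By \eqref{eq:a}, which does not involve $b$, accepted moves have measure $\min(\pi(x,v_0),\pi(y,v_T))\,dx\,dv_0\,\mathbf P(d\bF)$. Reversal preserves this measure too, because for fixed $\bF$ the map $(x,v_0)\mapsto(y,-v_T)$ is a composition of shears and a sign change.

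So the chain is skew-reversible. In particular $s'$ has the law of $s^\perp$, which is $\pi$. Finally, if $x\sim\pi$ and $v_0$ is redrawn, then again $s\sim\pi$, and $J$ swaps the old and new positions. This is reversibility.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\begin{proof}
Put $\lambda=c^2$, $g=\nabla U$ and $N=\nabla\tilde U-\nabla U$. We compare the baseline $(h,g)$ with the noisy chain $(\lambda h,(g+N)/\lambda)$ at a fixed trajectory $\omega$. Let $\bar p,\bar q,\bar z^\pm$ belong to the baseline; they are not random. The noisy chain has
\[
z^\pm=\frac{\bar z^\pm+n}{\sqrt\lambda},\qquad\text{where }n=(n_t)_{t<T},\quad n_t=\tfrac12\sqrt{h/b}\;N_t(\theta_t).
\]
Let $P$ be the orthogonal projection onto the span of $\bar z^+$ and $\bar z^-$. For both signs,
\[
2\bar z^\pm\cdot n=2\bar z^\pm\cdot Pn\le(\lambda-1)\norm{\bar z^\pm}^2+\frac{\norm{Pn}^2}{\lambda-1},
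\]
and therefore
\[
\tfrac12\norm{z^\pm}^2\le\tfrac12\norm{\bar z^\pm}^2+W(n),\qquad
W(n)=\frac1{2\lambda}\Big(\norm n^2+\frac{\norm{Pn}^2}{\lambda-1}\Big).
\]
Insert this in \eqref{eq:pq}. Replacing $h$ by $\lambda h$ can only decrease $H$, and it divides the prefactor by $c^{(T+1)d}\le e^{2Td(c-1)}=e^{\sqrt K/2}$. Hence $\min(p,q)\ge e^{-\sqrt K/2-W(n)}\min(\bar p,\bar q)$.

Rejections do not move the position, so Lemma~\ref{lem} and Tonelli's theorem give
\[
\mathcal E(f)=\frac12\int\big(f(x)-f(y)\big)^2\,\E[\min(p,q)]\,d\omega,
\]
and likewise for the baseline. The expectation is over $\bF$, with $\omega$ held fixed. By Jensen's inequality and \eqref{eq:gap},
\begin{equation}\label{eq:compare}
\gamma\big(\lambda h,(g+N)/\lambda\big)\ \ge\ \exp\Big(-\tfrac12\sqrt K-\sup_\omega\E\,W(n)\Big)\,\gamma(h,g).
\end{equation}

At fixed $\omega$ the $n_t$ are independent and centered, so \eqref{eq:noise} gives $\E[nn^\top]\preceq\frac K{4Td}I$ on $\R^{Td}$. As $P$ is nonrandom and has rank at most two, $\E\norm n^2\le K/4$ and $\E\norm{Pn}^2\le K/(2Td)$. Also $\lambda-1\ge2(c-1)=\sqrt K/(2Td)$. Thus
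\begin{equation}\label{eq:W}
\E\,W(n)\le\frac1\lambda\Big(\frac K8+\frac{\sqrt K}2\Big).
\end{equation}
Since $\lambda>1$, the theorem follows from \eqref{eq:compare} and \eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Keep $K$ and $\lambda$ fixed. The derivation of \eqref{eq:compare} is valid for any $h$, any nonrandom $g$ and any random field $N$. The bound \eqref{eq:W} is valid for any nonrandom orthogonal projection $P$ of rank at most two.

For (a), replace $(h,g,N)$ by $(h/\lambda,\lambda g,\lambda N)$. Then $n$ becomes $\sqrt\lambda\,n$, which cancels the factor $1/\lambda$ in \eqref{eq:W}.

For (b), replace $N$ by $\lambda N+(\lambda-1)g$. Then $n$ becomes $\lambda n+\mu$, where $\mu$ is nonrandom and $\norm\mu^2\le(\lambda-1)^2hTL^2/(4b)$. Since $W$ is a quadratic form and $n$ is centered,
\[
\E\,W(\lambda n+\mu)=\lambda^2\,\E\,W(n)+W(\mu)\le\lambda\Big(\frac K8+\frac{\sqrt K}2\Big)+\frac{\norm\mu^2}{2(\lambda-1)}.
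\]
Substituting in \eqref{eq:compare} gives (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

\begin{proof}
Here $F_t(\theta)=\theta+N_t$. Step $t$ moves the position from $\theta_t-v_t/2$ to $\theta_t+v_{t+1}/2$, and
\[
U(\theta_t-v_t/2)-U(\theta_t+v_{t+1}/2)+\tfrac12\theta_t(v_t+v_{t+1})=\tfrac18(v_t^2-v_{t+1}^2).
\]
Summing over $t$ gives, for all $h$, $b$ and $T$,
\begin{equation}\label{eq:gauss}
\log a=\tfrac18(v_0^2-v_T^2)+\tfrac12\sum_tN_t(v_t+v_{t+1}).
\end{equation}

(a) The baseline has $h=2$, $b=1$ and $N_t=0$, so $v_{t+1}=-\theta_t+\sqrt2\,z_t$. Therefore
\[
\theta_1=\sqrt2\,z_0,\qquad v_2=\sqrt2\,(z_1-z_0),\qquad y=(z_0+z_1)/\sqrt2.
\]
Whatever $x$ is, $y$ has law $\pi$ and is independent of $(v_0,v_2)$. By \eqref{eq:gauss}, it is independent of $a$, and $a$ does not depend on $x$. Hence $G(x,\cdot)=(1-\alpha)\delta_x+\alpha\pi$, where
\[
\alpha=\E\min\big(1,e^{(v_0^2-v_2^2)/8}\big)\ge\E\,e^{-v_2^2/8}=1/\sqrt2,
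\]
because $v_2\sim\mathcal N(0,4)$. This chain is uniformly ergodic and has gap $\alpha$. The step size hypothesis reads $V^2\le2$, so it holds.

(b) Let $h$ and $b$ be arbitrary, and let $\alpha(x)$ be the probability of accepting from $x$. For $S=[u,\infty)$, reversibility gives
\[
\gamma\,\pi(S)(1-\pi(S))\le\mathcal E(\mathbf 1_S)=\int_S\pi(dx)\,G(x,\R\setminus S)\le\pi(S)\sup_{x\ge u}\alpha(x).
\]
Dividing by $\pi(S)$ and letting $u\to\infty$,
\begin{equation}\label{eq:tail}
\gamma\le\limsup_{x\to\infty}\alpha(x).
\end{equation}
Now fix $v_0,z_0,z_1,N_0,N_1$, put $k=h/(1+b)$, and let $x\to\infty$. The updates give
\begin{equation}\label{eq:slopes}
v_1=-kx+O(1),\qquad\theta_1=(1-k)x+O(1),\qquad v_2=-k\,\frac{2-h}{1+b}\,x+O(1).
\end{equation}
If $h\ne2$, the term $-v_2^2/8$ dominates \eqref{eq:gauss}, so $a\to0$. Dominated convergence and \eqref{eq:tail} then give $\gamma=0$. The Published Claim prescribes $h=2\sqrt c\ne2$.

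(c) Let $N=V/\sqrt{m-1}$ with probability $1-1/m$, and $N=-V\sqrt{m-1}$ otherwise. This has mean $0$ and variance $V^2$. It models a minibatch of size one from $m$ data points, one of which is an outlier. If $h\ne2$, we have just shown that $\gamma=0$. If $h=2$, then \eqref{eq:gauss} and \eqref{eq:slopes} give $\log a=-\frac k2(N_0+N_1)x+O(1)$. So $a\to0$ unless $N_0<0$ or $N_1<0$, an event of probability at most $2/m$. By \eqref{eq:tail}, $\gamma\le2/m$.
\end{proof}

\paragraph{Small steps.}
The Published Claim also fails for arbitrarily small $h$ and $b$. Keep $U$ and $\tilde U$, and take $T\ge3$, $0<b<1$ and $h=2-2\sqrt{1-b^2}\cos(\pi/T)$.

One full-batch inner step applies a matrix $M$ to (position, velocity) and adds centered Gaussian noise. This matrix has determinant $D=(1-b)/(1+b)$, trace $(2-h)/(1+b)$ and lower left entry $-k$. Its eigenvalues are $\sqrt D\,e^{\pm i\phi}$, where $\cos\phi=(2-h)/(2\sqrt{1-b^2})$. Our choice makes $\phi=\pi/T$, so the $T$th power of $M$ is $-\kappa I$ with $\kappa=D^{T/2}<1$.

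For a single step, Lemma~\ref{lem} and \eqref{eq:gauss} show that $e^{v_0^2/8}p$ is invariant under $R$. Hence the step preserves $\mathcal N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(1,4h/(4-h))$. It follows that
\[
(y,v_T)=-\kappa\,(x,v_0)+\mathcal N\big(0,(1-\kappa^2)\Sigma\big).
\]
As in (a), acceptance is independent of $(x,y)$. The baseline thus moves to $\mathcal N(-\kappa x,1-\kappa^2)$ with a fixed probability $\alpha>0$. This lazy Gaussian autoregression is geometrically ergodic, with gap $\alpha(1-\kappa^2)>0$.

The published rescaling raises $h$ and lowers $b$. For small $V>0$ it therefore moves $\phi$ into $(\pi/T,2\pi/T)$. The coefficient of $x$ in $v_T$ is then $-kD^{(T-1)/2}\sin(T\phi)/\sin\phi\ne0$, and $\gamma=0$ follows as in (b).

\end{document}
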